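# Nearest Harmonic Equilibria and Cheap Harmonic Control of Square Periodic Plants with Singular High-Frequency Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In harmonic control, a periodic reference is handled by computing the nearest harmonic equilibrium and stabilizing it with a gain obtained from a Toeplitz Block LMI (TBLMI). We ask how near this equilibrium is, and how small the optimal $H_2$ cost can be made. We answer both questions for smooth square periodic plants such that $\det C(t)B(t)$ has zeros, all of them simple. Each zero carries an explicit exponent $\beta_i$, assumed not to be a multiple of $1/2$. Suppose the plant has no pole at the harmonics and blocks no smooth periodic input. Then, for a smooth reference, the best error with $r$ input harmonics decays faster than every power, or has exact order $r^{-\beta_i}$ for some $i$, or stays bounded away from zero. For generic plants and references, a counting rule selects the exponent. It is the upper median of the $\beta_i$ when the state dimension is large enough. For generic stabilizable and detectable plants, the optimal cost vanishes with the control weight if and only if all exponents are positive, however fast the zero dynamics grow. Under an additional rank condition, we find the exact order of this cost.

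## I. Introduction

Harmonic modeling turns a periodic plant into a time-invariant system of infinite dimension, whose equilibria are the periodic trajectories of the plant [3]. Vernerey, Riedinger and Daafouz [1], [2] formulate $H_2$ and $H_\infty$ design for this model as TBLMI problems and approximate them by truncation. In their illustration, a desired steady state is replaced by the *nearest harmonic equilibrium*, which is then stabilized by an LQR gain with a large state weight. The input gain of that example changes sign during the period. This suggests two questions. How near is the nearest equilibrium when $r$ harmonics are used? What does a large output weight achieve when the gain changes sign?

For square time-invariant plants the answers are classical. Smooth references are reachable if there is no zero at the harmonics, and the cheap control cost vanishes if there is no unstable zero [4]. Extensions through zero dynamics, whether nonlinear [5], periodic [6] or time-varying [7], assume a well-defined relative degree. For a periodic plant this is a real restriction, since a simple zero of $\det C(t)B(t)$ survives every small perturbation. The closest work without this restriction is on singular tracking [8], [9]. In particular, [9] relates the multiplicity and smoothness of exactly tracking inputs to the singular points of a linear differential equation. Such points also govern degenerate Jacobi equations in optimal control [10]. Our local analysis is Frobenius theory in the spirit of [9], and our index count is of the kind known for singular differential operators [11]. To our knowledge, the optimal errors and costs have not been determined in this setting.

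We show that they are governed by one explicit exponent $\beta_i$ for each zero of $\det CB$. Throughout, the plant is smooth and square, the zeros are simple and $2\beta_i\notin\mathbb Z$. Theorem 2 gives the exact order of the tracking error when there is no pole at the harmonics and no blocked smooth periodic input. Theorem 3 shows that, generically, this order depends only on the dimensions and the cyclic list of exponents. Theorem 4 characterizes perfect regulation of stabilizable and detectable plants: generically, the minimum phase condition is replaced by the inequalities $\beta_i>0$. Theorem 5 gives the exact order of the cost under a rank condition. In particular, a stable scalar plant whose coefficients have a single harmonic may be unable to track a constant even approximately, or may do so at an arbitrarily slow polynomial rate.

Section II states the two problems and describes trajectories near a zero of $\det CB$. Section III characterizes the outputs of singular periodic trajectories. Section IV treats the nearest equilibrium and Section V treats cheap control. Section VI works out an explicit family of plants.

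**Notations:** Time is scaled so that the period is $T=2\pi$. Smooth means $C^\infty$, $A'$ is the transpose of $A$, and $\mathsf j^2=-1$. We write $|\cdot|$ for finite-dimensional norms, $\|\cdot\|$ for $L^2$ norms (normalized on a period) and $H^s$ for Sobolev spaces. The pairing $\langle v,y\rangle:=\frac1T\int_0^Tv'y\,dt$ is extended to periodic distributions $v$. The constants in $\lesssim$ and $\asymp$ do not depend on $r$, $\varepsilon$ or the initial time. For $\kappa\notin\mathbb Z$, $t_\pm^\kappa$ is the homogeneous distribution equal to $|t|^\kappa$ for $\pm t>0$ and to $0$ for $\pm t<0$. These two distributions span the solutions of $t\dot\xi=\kappa\xi$. After multiplication by a test function, their Fourier transforms are $O((1+|k|)^{-\kappa-1})$ [12, Sections 3.2 and 7.1].

## II. Preliminaries

### A. Harmonic modeling and problem statement

Consider the plant
$$\dot x=A(t)x+B(t)u,\qquad y=C(t)x,\tag{1}$$
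with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$ and smooth $T$-periodic coefficients. Let $X,U,Y$ denote phasor sequences, and let $\mathcal A,\mathcal B,\mathcal C$ be the Toeplitz block (TB) operators representing multiplication by $A,B,C$. The harmonic model is
$$\dot X=(\mathcal A-\mathcal N)X+\mathcal BU,\qquad Y=\mathcal CX,\qquad \mathcal N:=Id_n\otimes\mathrm{diag}(\mathsf jk).$$

If $1$ is not a Floquet multiplier of $A$, the equilibria satisfy $Y=\mathcal GU$, where $\mathcal G:=\mathcal C(\mathcal N-\mathcal A)^{-1}\mathcal B$ is the harmonic transfer function at $s=0$. We write $G$ for the same operator acting on periodic signals. The distance from a smooth periodic reference $y_d$ to the nearest equilibrium with an $r$-banded input is
$$e_r(y_d):=\min\{\|Y_d-\mathcal GU\|_{\ell^2}:\ U_k=0\text{ for }|k|>r\}.\tag{2}$$

The second quantity is the value of the harmonic LQR problem of [1], with weights $\mathcal C^*\mathcal C$ and $\varepsilon^2\mathcal I$:
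$$J_\varepsilon:=\max\ tr_0(\mathcal P)\quad\text{subject to}\quad
\begin{pmatrix}(\mathcal A-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A-\mathcal N)+\mathcal C^*\mathcal C&\mathcal{PB}\\ \mathcal B^*\mathcal P&\varepsilon^2\mathcal I\end{pmatrix}\ge0.\tag{3}$$
Here $\mathcal P$ is the TB operator of a symmetric, absolutely continuous, periodic matrix $P$, and $tr_0(\mathcal P):=\frac1T\int_0^T\mathrm{tr}\,P\,dt$.

### B. Critical times and exponents

Let $\Gamma:=CB$, $C_1:=\dot C+CA$, $B_1:=\dot B-AB$ and $d:=n-m$. The zeros of $\det\Gamma$ are called *critical times*. At a simple zero $t_i$, the kernels of $\Gamma$ and $\Gamma'$ are spanned by vectors $g_i$ and $w_i$, and $w_i'\dot\Gamma g_i\neq0$.

**Definition 1.** The exponents at a simple critical time $t_i$ are
$$\kappa_i:=-\frac{w_i'C_1Bg_i}{w_i'\dot\Gamma g_i}(t_i),\qquad \beta_i:=\kappa_i+\frac32 .$$

The following condition is in force throughout. It is preserved by small perturbations of the plant.

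**Assumption 1.** Critical times exist, all are simple, and $2\beta_i\notin\mathbb Z$ for all $i$.

We number them increasingly, so that $t_{i+N}=t_i+T$ with $N$ even. The intervals $I_i:=(t_i,t_{i+1})$ are called *arcs*.

A *trajectory* is a pair of distributions $(x,u)$ solving (1). It is *null* if $y=0$. Since $\dot y=C_1x+\Gamma u$, on each arc we have
$$\dot x=Fx+B\Gamma^{-1}\dot y,\qquad F:=A-B\Gamma^{-1}C_1.\tag{4}$$
The vector $Cx$ is constant along solutions of $\dot x=Fx$. Hence the null trajectories on $I_i$ form a space $V_i$ of dimension $d$.

The *adjoint plant* is $\dot p=-A'p-C'v$, with output $B'p$. Its objects are marked by $\sharp$. From $\Gamma^\sharp=-\Gamma'$, $C_1^\sharp=B_1'$ and $\dot\Gamma=C_1B+CB_1$, we get
$$\kappa_i^\sharp=-1-\kappa_i,\qquad\beta_i^\sharp=2-\beta_i.$$
Thus the adjoint also satisfies Assumption 1. Trajectories of the two plants obey Green's identity
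$$\tfrac{d}{dt}(p'x)=(B'p)'u-v'y.\tag{5}$$

### C. Trajectories near a critical time

We first recall a standard fact.

**Property 1.** Let $K$ and $f$ be smooth near $0$. Suppose that $K(0)$ has no positive integer eigenvalue and that $K(0)h_0+f(0)=0$. Then $t\dot h=Kh+f$ has a unique smooth solution with $h(0)=h_0$, and it depends continuously on the data.

*Proof.* The Taylor coefficients of $h$ are determined recursively. Write $h=h_L+t^L\rho$, where $h_L$ is the Taylor polynomial of degree $L-1$. The equation becomes
$$\rho(t)=\int_0^1\theta^{L-1}(K\rho+f_L)(\theta t)\,d\theta$$
with $f_L$ smooth. For each $k$, this is a contraction in $C^k$ once $L$ is large. By uniqueness in $C^0$, all large $L$ give the same $h$. ∎

**Property 2.** Place $t_i$ at $0$. There are two null trajectories $(x_i^\pm,u_i^\pm)$ on $(t_{i-1},t_{i+1})$, called *singular modes*, of the form
$$x_i^\pm=t_\pm^{\kappa_i}\psi(t),\qquad u_i^\pm=t_\pm^{\kappa_i-1}\varphi_\pm(t),$$
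where $\psi,\varphi_\pm$ are smooth, $\psi(0)=B(0)g_i\ne0$ and $\varphi_\pm(0)\neq0$. On this interval:

1. Every trajectory with smooth output is a smooth trajectory plus a combination of the two modes.
2. Every smooth $y$ is the output of a smooth trajectory.
3. The smooth null trajectories form a space $W_i$ of dimension $d-1$. By restriction, $V_{i-1}=W_i\oplus\mathbb Rx_i^-$ and $V_i=W_i\oplus\mathbb Rx_i^+$.

*Proof.* We drop the index $i$. The matrix $t\Gamma^{-1}$ is smooth and equals $gw'/(w'\dot\Gamma g)$ at $0$. Hence $tF$ is smooth, and its value at $0$ has range $\mathbb RBg$ and trace $\kappa\ne0$. In particular $B(0)g\neq0$. So $B$ has a smooth left inverse $B^\dagger$, and $u=B^\dagger(\dot x-Ax)$ along every trajectory.

Let $\Lambda:=\mathrm{diag}(\kappa,0,\dots,0)$. Apply Property 1 to $t\dot\Psi=tF\Psi-\Psi\Lambda$, for which the relevant eigenvalues are $0,\pm\kappa$. We obtain a smooth invertible $\Psi$ whose first column $\psi$ satisfies $\psi(0)=B(0)g$. At $t=0$, only the first row of $t\Psi^{-1}B\Gamma^{-1}$ is nonzero. Writing $\Psi^{-1}x=(\xi_1,\xi_2)$ with $\xi_1$ scalar, (4) therefore becomes
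$$t\dot\xi_1=\kappa\xi_1+L_1\dot y,\qquad\dot\xi_2=L_2\dot y,\tag{6}$$
with $L_1,L_2$ smooth. These equations also hold across $0$ for distributions. Indeed, after substituting $\dot x=Ax+Bu$ and $\dot y=C_1x+\Gamma u$, the coefficients of $x$ and $u$ on both sides are smooth and agree for $t\neq0$.

On either side of $0$, the solutions of $\dot x=Fx$ are spanned by $|t|^\kappa\psi$ and the other columns of $\Psi$. The function $|t|^\kappa C\psi$ is constant and $\kappa\notin\mathbb Z$, so $C\psi=0$. Set $x^\pm:=t_\pm^\kappa\psi$ and $u^\pm:=B^\dagger(\dot x^\pm-Ax^\pm)$, which gives $\varphi_\pm(0)=\pm\kappa g$. The residual in (1) is $t_\pm^{\kappa-1}$ times a smooth function vanishing for $\pm t>0$, hence it is zero.

Since $C\psi=0$, the matrix $C$ maps the span of the last $n-1$ columns of $\Psi$ onto $\mathbb R^m$. This proves 3). For smooth $y$, Property 1 gives a smooth solution of (6). Then $Cx-y$ is constant, and these columns can be used to cancel it. This proves 2). Finally, 1) follows from 2) and from (6) with $y=0$. ∎

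## III. Singular harmonic equilibria

Let $S$ be a set of indices modulo $N$, with complement $S^c$.

**Definition 2.** A trajectory is *of type* $S$ if it is smooth except possibly at the times $t_i$, $i\in S$. The space of periodic null trajectories of type $S$ is denoted by $Z_S$.

Let $E_i^S$ be the space of null trajectories of type $S$ on $(t_{i-1},t_{i+1})$. Its dimension is $d+1$ if $i\in S$ and $d-1$ otherwise. The *matching map* $M_S$ sends a sequence $z_i\in E_i^S$ to
$$(M_Sz)_i:=(z_i-z_{i+1})|_{I_i}\in V_i .$$
Its kernel consists of the null trajectories of type $S$.

By (5), $p'x$ is constant on $I_i$ for $p\in V_i^\sharp$ and $x\in V_i$. This pairing is nondegenerate, because $\mathbb R^n=\ker C\oplus\mathrm{Ran}\,B$ on $I_i$. The next property identifies the kernel of the transpose of $M_S$.

**Property 3.** Let $p_{i-1}\in V_{i-1}^\sharp$ and $p_i\in V_i^\sharp$. Then $p_{i-1}'z=p_i'z$ for all $z\in E_i^S$ if and only if $p_{i-1}$ and $p_i$ are the restrictions of one adjoint null trajectory of type $S^c$.

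*Proof.* The pairing of a singular mode with a smooth null trajectory is constant. It is also a noninteger power of $|t-t_i|$ times a smooth function, so it vanishes. By nondegeneracy, $W_i^\sharp$ is dual to $W_i$ and
$$(p_i^\pm)'x_i^\pm\neq0.\tag{7}$$
Testing with $z\in W_i$ therefore says that the $W_i^\sharp$ components of $p_{i-1}$ and $p_i$ agree. If $i\in S$, we also test with $x_i^\pm$, which says that both singular components vanish. ∎

**Theorem 1.** Under Assumption 1, a smooth periodic $y$ is the output of a periodic trajectory of type $S$ if and only if $\langle v,y\rangle=0$ for all $(p,v)\in Z^\sharp_{S^c}$. Moreover,
$$\dim Z_S-\dim Z^\sharp_{S^c}=|S|-|S^c|.\tag{8}$$

*Proof.* On periodic sequences, $M_S$ maps a space of dimension $Nd+|S|-|S^c|$ to one of dimension $Nd$. Its kernel is $Z_S$. By Property 3, the annihilator of its range is $Z^\sharp_{S^c}$. This gives (8).

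Choose, periodically in $i$, smooth trajectories $\hat x_i$ on $(t_{i-1},t_{i+1})$ with output $y$. The required trajectory exists exactly when $(\hat x_{i+1}-\hat x_i)_i$ lies in the range of $M_S$. This means that $\sum_{i=1}^Np'(\hat x_{i+1}-\hat x_i)=0$ for all $(p,v)\in Z^\sharp_{S^c}$.

Take a periodic partition of unity $(\chi_i)$, with $\chi_i$ compactly supported in $(t_{i-1},t_{i+1})$. Using $C'v=-\dot p-A'p$ and $B'p=0$, we obtain
$$T\langle v,y\rangle=\sum_{i=1}^N\int v'C\chi_i\hat x_i=\sum_{i=1}^N\int\dot\chi_i\,p'\hat x_i=\sum_{i=1}^Np'(\hat x_{i+1}-\hat x_i).$$
The last step uses $\dot\chi_i=-\dot\chi_{i+1}$ on $I_i$. ∎

## IV. Distance to the nearest harmonic equilibrium

### A. Exact order of the banded problem

The next assumption is the periodic form of the absence of poles and zeros at the harmonics.

**Assumption 2.** The number $1$ is not a Floquet multiplier of $A$, and $Z_\emptyset=\{0\}$.

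**Definition 3.** Let $S(b):=\{i:\beta_i\ge b\}$. The exponent $\beta(y_d)$ of a smooth periodic reference is the supremum of the real $b$ such that $y_d$ is the output of a periodic trajectory of type $S(b)$.

This number is $\pm\infty$ or one of the $\beta_i$. Theorem 1 computes it from finitely many pairings.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $y_d$ be smooth and periodic, and set $\beta:=\beta(y_d)$. As $r\to\infty$:

1. If $\beta=+\infty$, then $e_r(y_d)$ decays faster than every power of $r$.
2. If $0<\beta<+\infty$, then $e_r(y_d)\asymp r^{-\beta}$.
3. If $\beta<0$, then $e_r(y_d)$ has a positive limit. This limit is the norm of the orthogonal projection of $y_d$ onto $\{v:(p,v)\in Z^\sharp_{S(0)^c}\}$.

*Proof.* In case 1), it suffices to truncate a smooth input that produces $y_d$.

For 3), note that $\lim e_r$ is the norm of the projection of $y_d$ onto the kernel of $G^*$ in $L^2$. By (5), this kernel consists of the square integrable inputs of periodic adjoint null trajectories. The input of an adjoint mode has size $|t-t_i|^{-\beta_i-1/2}$, so it is in $L^2$ exactly when $\beta_i<0$. This identifies the kernel. By Theorem 1, the projection is nonzero when $\beta<0$.

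For 2), let $\mathcal G_{kl}$ be the block of $\mathcal G$ that maps $U_l$ to $Y_k$. For every $L$,
$$|\mathcal G_{kl}|\le c_L(1+|l|)^{-1}(1+|k-l|)^{-L}.\tag{9}$$
Indeed, with $\partial:=d/dt$, we have $G=CRB$, where $R:=(\partial-A)^{-1}$ and $[\partial,R]=R\dot AR$. Thus $G$ and all its iterated commutators with $\partial$ are bounded from $H^{-1}$ to $L^2$. The $L$th commutator has blocks $(\mathsf j(k-l))^L\mathcal G_{kl}$, which gives (9).

*Upper bound.* Write $y_d=Gu$ with $u$ of type $S(\beta)$. By Property 2, $|U_l|\lesssim(1+|l|)^{3/2-\beta}$. Let $\phi$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $\Phi_r:=\mathrm{diag}(\phi(k/r))$. Then
$$\mathcal G\Phi_rU-Y_d=[\mathcal G,\Phi_r]U+(\Phi_r-\mathcal I)Y_d .$$
The last term decays faster than every power. The commutator has blocks $\mathcal G_{kl}\,(\phi(l/r)-\phi(k/r))$.

For $r/4\le|l|\le2r$, these blocks are $\lesssim r^{-2}(1+|k-l|)^{-2}$. By Young's inequality, their contribution is $\lesssim r^{-2}\,r^{3/2-\beta}\,r^{1/2}=r^{-\beta}$. For the other $l$, the block vanishes unless $|k-l|\ge\max(r,|l|)/4$. By (9), their contribution decays faster than every power.

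*Lower bound.* By Theorem 1 with $S=\emptyset$ and Assumption 2, $G$ is injective with closed range on the Fréchet space of smooth periodic functions. The open mapping theorem gives an $s$ such that $\|u\|\lesssim\|Gu\|_{H^s}$ for all smooth periodic $u$.

Let $u$ be optimal in (2), so that $\|Gu\|\le\|y_d\|$. Let $Q_r$ keep only the harmonics $|k|>2r$. By (9), every Sobolev norm of $Q_rGu$ is $O(r^{-L})\|u\|$ for every $L$. Hence $\|u\|\lesssim r^s\|Gu\|+o(1)\|u\|$, and so $\|u\|\lesssim r^s$. It follows that $Q_r(y_d-Gu)\to0$ in every Sobolev norm.

Theorem 1 provides a periodic adjoint null trajectory of type $\{i:\beta_i\le\beta\}$ with $\langle v,y_d\rangle=1$. It also gives $\langle v,Gu\rangle=0$. The $k$th phasor of $v$ is $O((1+|k|)^{\beta-1/2})$, so $\|v-Q_rv\|\lesssim r^\beta$. Therefore
$$1=\langle v,y_d-Gu\rangle\lesssim r^\beta e_r(y_d)+o(1).\qquad∎$$

### B. The generic exponent

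Given $S$, put $\sigma_i:=-1$ for $i\in S$ and $\sigma_i:=+1$ otherwise.

**Definition 4.** The set $S$ is *admissible* if $\sigma_i+\dots+\sigma_j\le d$ for all integers $i\le j$. We denote by $\beta_\star$ the largest $b$ such that $S(b)$ is admissible.

Admissibility forces $|S|\ge N/2$, and this inequality is sufficient when $d\ge N/2$. In that case **$\beta_\star$ is the upper median of $\beta_1,\dots,\beta_N$**. At the other extreme, $d=1$ gives $\beta_\star=\min_i\max(\beta_i,\beta_{i+1})$.

**Theorem 3.** The following statements hold.

1. Under Assumptions 1 and 2, $\beta(y_d)\le\beta_\star$ for all smooth references outside a proper closed subspace.
2. Among the plants satisfying Assumption 1, there is a set $\mathcal O$, open and dense in the $C^\infty$ topology, on which:
   - Assumption 2 holds;
   - $\beta(y_d)\ge\beta_\star$ for every smooth reference;
   - neither the plant nor its adjoint has a nonzero smooth null trajectory on a half-line.

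Thus, for a plant in $\mathcal O$ and a reference outside a proper closed subspace, $e_r(y_d)\asymp r^{-\max(\beta_\star,0)}$.

*Proof.* For 1), the set $S:=\{i:\beta_i>\beta_\star\}$ is not admissible. We show that $M_S$ is not onto on periodic sequences. If $|S|<N/2$, this follows from (8). Otherwise, after removing whole periods, we find $i<j<i+N$ with $\sigma_i+\dots+\sigma_j>d$. The components $i,\dots,j-1$ of $M_Sz$ lie in a space of dimension $(j-i)d$. They depend only on $z_i,\dots,z_j$, which carry $\sum_{k=i}^j(d-\sigma_k)<(j-i)d$ parameters. So $Z^\sharp_{S^c}$ has a nonzero element. Its input $v$ is nonzero, because $1$ is not a multiplier. Theorem 1 concludes.

For 2), choose a basis of each $W_i$ and complete it by $x_i^\pm$. Each $V_i$ then has two bases, one from each endpoint. Let $\Theta_i\in GL_d(\mathbb R)$ convert coordinates in the left basis to coordinates in the right one. The matrices $M_S$ are affine in $\Theta:=(\Theta_1,\dots,\Theta_N)$. Consider the conditions:

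(a) $M_S$ is onto on periodic sequences, for a given admissible $S$;

(b) no nonzero smooth null trajectory exists on $(t_0,t_0+(d+2)T)$.

Each is a rank condition, so it fails on an algebraic set of $\Theta$. We show that these sets are proper.

For (a), we use Lindley's queue recursion [13]. The sequence
$$\nu_i:=\max\Big(0,\ \max_{j\le i}(\sigma_j+\dots+\sigma_i)\Big)$$
is periodic, takes values in $\{0,\dots,d\}$ and satisfies $\nu_i=\max(\nu_{i-1}+\sigma_i,0)$. Put $c(i):=\max(\nu_{i-1},\nu_i,1)$. Choose permutation matrices $\Theta_i$ that identify all the $V_i$ with $\mathbb R^d$, in such a way that $x_i^\pm$ is the $c(i)$th unit vector and the other unit vectors span $W_i$.

Let $(p_i)$ annihilate the range of $M_S$. Its $k$th coordinate is unchanged across $t_i$ if $c(i)\ne k$. It vanishes on both sides of $t_i$ if $c(i)=k$ and $i\in S$. If $c(i)=k$ and $i\notin S$, then $\nu$ rises from $k-1$ to $k$ at $i$. The next index $j$ with $c(j)=k$ is then the first return of $\nu$ to $k-1$, so $j\in S$. Hence every coordinate in the range of $c$ vanishes identically. Multiplying one $\Theta_i$ by $2$ forces the remaining coordinates to vanish as well. So (a) holds for this $\Theta$.

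For (b), take one $\Theta_i$ per period to be a cyclic permutation of the $d$ coordinates, and the others to be the identity. The singular coordinate of a smooth null trajectory vanishes at every critical time. Each coordinate becomes the singular one within $d$ periods, so (b) holds.

By Property 1, $\Theta$ can be chosen locally as a continuous function of the plant. So (a) and (b) are open conditions on the plant. To prove density, let the columns of $\Xi(t)$ be the left basis of $V_i$, and let $\chi$ be a test function on $I_i$ with integral $1$. Add $\chi\,\Xi D\,\Xi^\dagger$ to $A$, periodically, where $D$ is a small $d\times d$ matrix. Since $C\Xi=0$, the matrix $C_1$ is unchanged. The null trajectories on $I_i$ become $\Xi a$ with $\dot a=\chi Da$, so $\Theta_i$ becomes $\Theta_ie^D$. Such perturbations cover a neighborhood of $\Theta$, which proves density.

Let $\mathcal O$ be defined by (a) for all admissible $S$, by (b) for the plant and its adjoint, and by the open and dense condition that $1$ is not a multiplier. The claims follow from Theorem 1. ∎

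## V. Cheap harmonic $H_2$ control

**Assumption 3.** The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.

Under this assumption, the periodic Riccati equation has a stabilizing solution $P_\varepsilon\ge0$ [14], and
$$x_0'P_\varepsilon(\tau)x_0=\min\int_\tau^\infty\big(|y|^2+\varepsilon^2|u|^2\big)\,dt,$$
where the minimum is over square integrable trajectories with $x(\tau)=x_0$. The matrix $P_\varepsilon$ is feasible for (3). Integrating the time-domain form of (3) along an optimal trajectory shows that every feasible $P$ satisfies $P\le P_\varepsilon$. Hence
$$J_\varepsilon=\frac1T\int_0^T\mathrm{tr}\,P_\varepsilon(\tau)\,d\tau .$$
This is also the squared optimal harmonic $H_2$ norm when the disturbance matrix is the identity. We fix a periodic gain $K$ such that $A+BK$ is exponentially stable.

### A. Perfect regulation

**Theorem 4.** Under Assumptions 1 and 3, $J_\varepsilon\to0$ as $\varepsilon\to0$ if and only if both of the following hold:

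(i) $\beta_i>0$ for all $i$;

(ii) the adjoint has no nonzero smooth null trajectory that is square integrable on a half-line $(\tau,\infty)$.

For plants in $\mathcal O$, condition (ii) always holds.

*Proof.* The matrices $P_\varepsilon$ decrease to a limit $P_0$, so $J_\varepsilon\to0$ exactly when $P_0=0$ almost everywhere. The outputs of square integrable trajectories with $x(\tau)=x_0$ form an affine subspace of $L^2$. Its squared distance to the origin is $x_0'P_0(\tau)x_0$.

We claim that $P_0(\tau)\ne0$ if and only if some adjoint null trajectory in $L^2(\tau,\infty)$ has $p(\tau)\neq0$. Given such a trajectory, (5) yields $p(\tau)'x_0=\int v'y$. This bounds $\|y\|$ below when $x_0=p(\tau)$.

Conversely, suppose the distance is positive, and let $v$ be the element of least norm in the closure of the affine subspace. Let $p\in L^2$ solve $\dot p=-(A+BK)'p-C'v$. For $u=Kx+\tilde u$ with any $\tilde u\in L^2$,
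$$\|v\|^2=\int v'y=p(\tau)'x_0+\int(B'p)'\tilde u .$$
So $B'p=0$ and $p(\tau)\ne0$, which proves the claim.

Under (i), no adjoint mode is square integrable, so an adjoint null trajectory in $L^2$ is smooth. Then (ii) gives $P_0=0$. If $\beta_i<0$, the mode $p_i^-$, extended by zero after $t_i$, shows that $P_0\neq0$ on $I_{i-1}$. If (ii) fails, then $P_0\ne0$ on the open set where $p\neq0$. The last assertion is part of Theorem 3. ∎

### B. Exact order of the optimal cost

Choose norms on the spaces $V_j$ and $E_j^S$ periodically. A null trajectory on $(t_i,\infty)$ is *decaying* if its restrictions to the arcs form a square summable sequence. Let $M_S(\zeta)$ be the finite matrix obtained by restricting $M_S$ to complex sequences with $z_{j-N}(t-T)=\zeta z_j(t)$.

**Assumption 4.** For every $S$, the rank of $M_S(\zeta)$ is constant on $|\zeta|=1$.

This is the analogue of having no zeros on the imaginary axis. Replacing $A$ by $A+a\,Id_n$ preserves the exponents and multiplies null trajectories by $e^{at}$. So the assumption holds after this shift for all but finitely many real $a$.

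**Property 4.** Under Assumptions 1 and 4, $x\in V_i$ extends to a decaying null trajectory of type $S$ on $(t_i,\infty)$ if and only if $p'x=0$ for every decaying adjoint null trajectory of type $S^c$ on $(t_i,\infty)$.

*Proof.* We must solve $M_Sz=(-x,0,0,\dots)$ with $z_i=0$ and $(z_j)_{j>i}$ square summable. Group the indices by periods and pass to generating series. The operator becomes multiplication by the matrix pencil $M_S(\zeta)$ on the Hardy space of the unit disc. In its Smith form, the unimodular factors act as isomorphisms, and the nonzero diagonal entries have no root on the circle. The range is therefore closed. It equals the annihilator of the kernel of the transpose, which Property 3 describes. ∎

Suppose now that (i) and (ii) hold. By Property 4, every element of $V_i$ has a decaying null extension.

**Definition 5.** Let $b_i$ be the largest $b\le2$ such that $x_i^+$ extends to a decaying null trajectory of type $S(b)$ on $(t_i,\infty)$.

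In particular, $b_i\ge\underline b:=\min(2,\min_j\beta_j)>0$.

To estimate $P_\varepsilon$, we use approximate trajectories. For $x\in H^1(\tau,\infty)$ and $u\in L^2(\tau,\infty)$, define the *defect* $f:=\dot x-Ax-Bu$ and the *relaxed cost*
$$\mathcal E(x,u):=\|Cx\|^2+\|f\|^2+\varepsilon^2\|u\|^2 .$$
Let $\mathcal E^\sharp(p,v)$ be the same quantity for the adjoint plant, and put $\delta:=\sqrt\varepsilon$.

**Property 5.** Under Assumption 3, for $0<\varepsilon\le1$,
$$x(\tau)'P_\varepsilon(\tau)x(\tau)\lesssim\mathcal E(x,u),\qquad |P_\varepsilon(\tau)|+\varepsilon^2\gtrsim\frac{\varepsilon^2|p(\tau)|^2}{\mathcal E^\sharp(p,v)}.\tag{10}$$

*Proof.* Let $\dot z=(A+BK)z-f$ with $z(\tau)=0$. Then $(x+z,u+Kz)$ is a trajectory and $\|z\|\lesssim\|f\|$. This gives the first bound.

For the second, take the optimal trajectory from $x_0=p(\tau)/|p(\tau)|$ and put $\rho:=|P_\varepsilon(\tau)|^{1/2}$. Then $\|y\|\le\rho$ and $\|u\|\le\rho/\varepsilon$. Detectability gives $\|x\|\lesssim1+\rho/\varepsilon$. If $f^\sharp$ is the defect of $(p,v)$, then
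$$|p(\tau)|=\int\big(v'y-(B'p)'u-(f^\sharp)'x\big)\lesssim\mathcal E^\sharp(p,v)^{1/2}(1+\rho/\varepsilon).\qquad∎$$

The following constructions require only Assumption 1, so they also apply to the adjoint.

**Property 6.** Place $t_i$ at $0$, and let $s$ and $\varepsilon$ be small.

1. Following a mode $x_i^\pm$ over $s\le|t|\le s'$, within the adjacent half-arc, costs $\lesssim\varepsilon^2(s^{2\beta_i-4}+s'^{\,2\beta_i-4})$.
2. A mode can be switched on or off across $s\le|t|\le2s$ at relaxed cost $\lesssim s^{2\beta_i}+\varepsilon^2s^{2\beta_i-4}$.
3. Given a decaying null trajectory of type $S(b)$, its state at the midpoint of an arc starts an approximate trajectory of relaxed cost $\lesssim\varepsilon^{\min(b,2)}$.
4. Let $\delta\le|\tau|\le T$, $|a|\lesssim1/|\tau|$ and $|\Gamma(\tau)a|\lesssim1$. The state $B(\tau)a$ at time $\tau$ can be brought to zero at relaxed cost $\lesssim\varepsilon/|\tau|$.

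*Proof.* Statement 1) follows from $|u_i^\pm|^2\lesssim|t|^{2\beta_i-5}$ and $\beta_i\neq2$.

For 2), we treat $t>0$, the other side being symmetric. Write $x_i^+=t^\kappa(B(t)g+t\eta(t))$ with $\eta$ smooth. Choose a smooth $\chi$ on $[1,2]$, with end values $0$ and $1$ in the desired order, such that $\int_1^2\dot\chi(\theta)\theta^{\kappa+1}d\theta=0$. This is possible since $\kappa\ne-1$. With $\chi_s(t):=\chi(t/s)$, set
$$x:=\chi_sx_i^+-\eta(0)\int_s^t\dot\chi_s(\theta)\theta^{\kappa+1}d\theta,\qquad u:=\chi_su_i^++\dot\chi_st^\kappa g .$$
The integral is $O(s^{\kappa+1})$ and vanishes at both ends. The defect is $\dot\chi_st^{\kappa+1}(\eta(t)-\eta(0))+O(s^{\kappa+1})$. Thus $|Cx|+|f|\lesssim s^{\kappa+1}$ and $|u|\lesssim s^{\kappa-1}$, which gives 2).

For 3), use 2) with $s=\delta$ to switch off every mode near its critical time. By 1) and 2), a mode of unit amplitude at $t_j$ then costs $\lesssim\varepsilon^{\beta_j}+\varepsilon^2$. A smooth component of unit size costs $\lesssim\varepsilon^2$. The amplitudes are square summable, so 3) follows.

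For 4), let $h:=\varepsilon/|\tau|$, so that $h|a|\lesssim1$. Choose a smooth $\chi$ on $[0,1]$ with $\chi(0)=1$, $\chi(1)=0$ and zero mean. With $\chi_h(t):=\chi((t-\tau)/h)$, set
$$x:=\chi_hB(t)a-B_1(\tau)a\int_\tau^t\chi_h,\qquad u:=\dot\chi_ha\qquad\text{on }[\tau,\tau+h].$$
Then $f=O(h|a|)$ and $Cx=\chi_h\Gamma(\tau)a+O(h|a|)$ are bounded. Also $\varepsilon^2\|u\|^2\lesssim\varepsilon^2/(h\tau^2)=h$. ∎

**Theorem 5.** Let Assumptions 1, 3 and 4 hold, together with (i) and (ii). As $\varepsilon\to0$,
$$J_\varepsilon\asymp\varepsilon\log\frac1\varepsilon+\varepsilon^\alpha,\qquad\alpha:=\min_i\ \min\Big(\beta_i,\ \frac{b_i}{\beta_i}\Big).$$

*Proof.* Place $t_i$ at $0$, let $\tau$ range over the two adjacent half-arcs, and put $s_i:=\varepsilon^{b_i/(2\beta_i)}$.

*Upper bound.* Let $|\tau|\ge2\delta$ and $|x_0|=1$. Put $a:=\Gamma^{-1}Cx_0$, so that $|a|\lesssim1/|\tau|$ and $x_0-Ba\in\ker C$. In the coordinates (6), the $\xi_2$ component of $Ba$ is $L_2Cx_0$, which is bounded. Its $\xi_1$ component is $O(1/|\tau|)$. Therefore
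$$x_0=B(\tau)a+z(\tau)+\lambda x_i^\pm(\tau),\qquad z\in W_i,\quad|z|\lesssim1,\quad\lambda^2\lesssim|\tau|^{1-2\beta_i},$$
where $\pm$ is the sign of $\tau$. By (10), it suffices to bound the relaxed cost of each term and integrate in $\tau$.

The first term costs $\lesssim\varepsilon/|\tau|$, with integral $\lesssim\varepsilon\log(1/\varepsilon)$. The second costs $\lesssim\varepsilon^{\underline b}$, by following $z$ to the midpoint of $I_i$ and applying Property 6, item 3.

For the third term with $\tau<0$, follow the mode and switch it off at scale $\delta$. The cost is
$$\lesssim\varepsilon^{\beta_i}|\tau|^{1-2\beta_i}+\varepsilon^2|\tau|^{-3},$$
with integral $\lesssim\varepsilon^{\beta_i}+\varepsilon$.

For $\tau>0$ there are two options. If $\tau\le s_i$, switch the mode off on $[\tau,2\tau]$, at cost $\lesssim\lambda^2\tau^{2\beta_i}\lesssim\tau$. If $\tau>s_i$, follow the extension in Definition 5, at cost
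$$\lesssim\varepsilon^2\tau^{-3}+\varepsilon^{b_i}\tau^{1-2\beta_i}.$$
The total integral is $\lesssim s_i^2+\varepsilon+\varepsilon^{b_i}$.

For $|\tau|<2\delta$, apply $u=0$ until time $2\delta$, decompose the state as above and switch the mode off at once. This gives $|P_\varepsilon(\tau)|\lesssim\delta+\varepsilon^{\underline b}$, with integral $\lesssim\varepsilon+\varepsilon^{\underline b}$. Since $\varepsilon^{b_i}\le\varepsilon^{\underline b}\le\varepsilon^2+\varepsilon^\alpha$, the upper bound follows.

*Lower bound.* We apply the second inequality of (10) three times.

First, use Property 6, item 4, for the adjoint with $a=w_i/|\tau|$. Then $|p(\tau)|\asymp1/|\tau|$ and $\mathcal E^\sharp\lesssim\varepsilon/|\tau|$. So $|P_\varepsilon(\tau)|+\varepsilon^2\gtrsim\varepsilon/|\tau|$ for $|\tau|\ge\delta$. Integrating gives $J_\varepsilon\gtrsim\varepsilon\log(1/\varepsilon)$. The terms $\varepsilon^2$ below can thus be absorbed.

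Second, let $\tau$ lie in a fixed compact subinterval of $I_{i-1}$. Follow $p_i^-$ and switch it off at scale $\delta$. Since $\beta_i^\sharp=2-\beta_i$, we have $\mathcal E^\sharp\lesssim\varepsilon^{2-\beta_i}$. Hence $J_\varepsilon\gtrsim\varepsilon^{\beta_i}$.

It remains to show that $J_\varepsilon\gtrsim\varepsilon^{b_i/\beta_i}$. If $\beta_i<1$, then $b_i/\beta_i\ge\underline b=\min_j\beta_j$, and this is already proved. So let $\beta_i>1$.

If $b_i<2$, Property 4 gives a decaying adjoint null trajectory on $(t_i,\infty)$, of type $\{j:\beta_j\le b_i\}$, with $p'x_i^+\neq0$. Its component along $p_i^+$ is nonzero, because $W_i^\sharp$ annihilates $x_i^+$. From the midpoint of $I_i$ onward, Property 6, item 3, gives a relaxed cost $\lesssim\varepsilon^{2-b_i}$. If $b_i=2$, take $p_i^+$ and cut it off smoothly after the midpoint, which gives the same bound.

In both cases, for $\tau\in[s_i,2s_i]$,
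$$|p(\tau)|^2\asymp\tau^{1-2\beta_i},\qquad\mathcal E^\sharp\lesssim\varepsilon^2\tau^{-2\beta_i}+\varepsilon^{2-b_i}\lesssim\varepsilon^2\tau^{-2\beta_i}.$$
So $|P_\varepsilon(\tau)|+\varepsilon^2\gtrsim\tau$ on this interval, and $J_\varepsilon\gtrsim s_i^2=\varepsilon^{b_i/\beta_i}$. ∎

## VI. Illustrative examples

### A. A family of second-order plants

Let $a\neq0$, $c(t):=-\mu\sin t-\frac\nu2\sin2t$, and
$$A=a\,Id_2,\qquad B=\begin{pmatrix}1\\ \sin t-c(t)\end{pmatrix},\qquad C=\begin{pmatrix}c(t)&1\end{pmatrix}.$$
Then $\Gamma=\sin t$. The critical times are $0$ and $\pi$, and the two exponents are $\beta_\pm=\frac32+\mu\pm|\nu|$. We assume $2\beta_\pm\notin\mathbb Z$.

The entries of $B$ are linearly independent functions, and so are those of $C$. Hence the plant is controllable and observable. Since $d=1$, all the spaces $W_i$ and $W_i^\sharp$ are zero. The range of $M_S(\zeta)$ is the product of the $V_i$ over the arcs having an endpoint in $S$. So Assumptions 1 to 4 hold and the plant lies in $\mathcal O$. When $\beta_->0$, we have $b_i=\min(2,\beta_{i+1})$, because $x_i^+$ is a multiple of $x_{i+1}^-$ and can be continued by zero.

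For generic references, Theorem 3 gives $e_r\asymp r^{-\max(\beta_+,0)}$. Perfect regulation holds exactly when $\beta_->0$, and then $\alpha=\min(2,\beta_-)/\max(1,\beta_+)$.

| $(\mu,\nu)$ | $(\beta_-,\beta_+)$ | Order of $e_r$ | Order of $J_\varepsilon$ |
|---|---|---|---|
| $(-1.8,\ 0)$ | $(-0.3,\ -0.3)$ | $1$ | $1$ |
| $(-1.4,\ 0)$ | $(0.1,\ 0.1)$ | $r^{-0.1}$ | $\varepsilon^{0.1}$ |
| $(-1,\ 0.8)$ | $(-0.3,\ 1.3)$ | $r^{-1.3}$ | $1$ |
| $(0,\ 0.9)$ | $(0.6,\ 2.4)$ | $r^{-2.4}$ | $\varepsilon^{1/4}$ |

None of these orders depends on $a$, although the null trajectories carry the factor $e^{at}$.

### B. Tracking a constant

Take $\nu=0$, so that the coefficients have a single harmonic, and let $y_d\equiv1$. One periodic adjoint null trajectory vanishes on $(\pi,2\pi)$ and is given on $(0,\pi)$ by
$$p=e^{-at}(\sin t)^{-1-\mu}\begin{pmatrix}-(1+\mu)\sin t\\1\end{pmatrix},\qquad v=-e^{-at}\frac{d}{dt}(\sin t)^{-1-\mu}.$$
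Let $q(\lambda)$ be the finite part of $\int_0^\pi e^{-at}\sin^\lambda t\,dt$. Then $T\langle v,1\rangle=-a\,q(-1-\mu)$. Two integrations by parts give
$$(\lambda^2+a^2)\,q(\lambda)=\lambda(\lambda-1)\,q(\lambda-2).$$
Since $q(\lambda)>0$ for $\lambda>-1$, it follows that $q(\lambda)\ne0$ for every noninteger $\lambda$. By Theorems 1 and 3, $\beta(1)=\mu+\frac32$.

Consequently $e_r(1)\asymp r^{-\mu-3/2}$ for $\mu>-\frac32$. For $\mu<-\frac32$, no sequence of equilibria with square integrable inputs approaches the constant reference. This occurs even for $a<0$, when the plant is stable, controllable and observable.

## VII. Conclusion

For smooth square periodic plants with simple, nonresonant critical times, we have determined the exact order of the distance to the nearest banded harmonic equilibrium under Assumption 2. We have also characterized perfect regulation under Assumption 3, and found the exact order of the vanishing cost under Assumptions 3 and 4. Generically, the tracking order and the possibility of perfect regulation can be read from the dimensions and from the coefficients and their first derivatives at the critical times. Smooth or even banded data do not guarantee that a few harmonics suffice.

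The analysis does not cover multiple zeros, resonant exponents, non-square plants or discontinuous coefficients. In particular, it does not apply to the numerical example of [1] itself, which is non-square and discontinuous.

## References

[1] F. Vernerey, P. Riedinger, and J. Daafouz, "A TBLMI framework for harmonic robust control," arXiv:2311.05934, 2023.

[2] F. Vernerey, P. Riedinger, and J. Daafouz, "On solving infinite-dimensional Toeplitz block LMIs," in *62nd IEEE Conference on Decision and Control*, 2023, arXiv:2303.08465.

[3] N. Blin, P. Riedinger, J. Daafouz, L. Grimaud, and P. Feyel, "Necessary and sufficient conditions for harmonic control in continuous time," *IEEE Transactions on Automatic Control*, vol. 67, no. 8, 2022.

[4] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Transactions on Automatic Control*, vol. 17, no. 1, 1972.

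[5] M. M. Seron, J. H. Braslavsky, P. V. Kokotović, and D. Q. Mayne, "Feedback limitations in nonlinear systems: from Bode integrals to cheap control," *IEEE Transactions on Automatic Control*, vol. 44, no. 4, 1999.

[6] G. De Nicolao, G. Ferrari-Trecate, and S. Pinzoni, "Zeros of continuous-time linear periodic systems," *Automatica*, vol. 34, no. 12, 1998.

[7] T. Berger and A. Ilchmann, "Zero dynamics of time-varying linear systems," preprint, 2010.

[8] R. Hirschorn and J. Davis, "Output tracking for nonlinear systems with singular points," *SIAM Journal on Control and Optimization*, vol. 25, 1987.

[9] P. E. Crouch, I. Ighneiwa, and F. Lamnabhi-Lagarrigue, "On the singular tracking problem," *Mathematics of Control, Signals, and Systems*, vol. 4, 1991.

[10] A. Agrachev and I. Beschastnyi, "Jacobi fields in optimal control: one-dimensional variations," *Journal of Dynamical and Control Systems*, vol. 26, 2020.

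[11] H. Komatsu, "On the index of ordinary differential operators," *Journal of the Faculty of Science, University of Tokyo, Section IA*, vol. 18, 1971.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[13] D. V. Lindley, "The theory of queues with a single server," *Proceedings of the Cambridge Philosophical Society*, vol. 48, 1952.

[14] S. Bittanti, P. Colaneri, and G. De Nicolao, "The periodic Riccati equation," in *The Riccati Equation*. Springer, 1991.
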